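\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\def\eE{{\mathbb E}}
\def\pP{{\mathbb P}}
\def\cG{{\cal G}}
\def\cJ{{\cal J}}
\def\TV{\mathrm{TV}}
\def\avg{\mathop{\mathrm{avg}}\nolimits_{\cJ}}
\def\pf{\noindent\textit{Proof:} }
\def\endpf{{\hfill $\blacksquare$ \medskip}}

\title{Bandlimited Field Sampling Using Location-Unaware Mobile Sensors
in the Presence of Heavy-Tailed Spacings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mobile sensor that records no locations can estimate a bandlimited field
with mean-squared error $O(1/n)$, if its inter-sample spacings are i.i.d.,
have mean $1/n$, and are bounded by a multiple of that mean. This work asks
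what is possible when the spacings are \textit{heavy-tailed}.

One-dimensional periodic fields with a fixed number $b\ge2$ of harmonics are
observed in additive noise, and the spacings have tail index $1<\alpha<2$. At
any fixed confidence level in $(1/2,1)$, the minimax squared error is shown
to be $\Theta(n^{-\gamma})$, where
\[
\gamma=\min\left\{\frac{3\alpha-2}{\alpha+2},\
\frac{2+2(\alpha-1)(4b-1)}{2+\alpha(4b-1)}\right\}<1 .
\]
The lower bound holds for known Pareto spacings and known Gaussian noise. The
matching estimate uses $n$, $b$, $\alpha$, and bounds on the tail and the
noise variance, but neither distribution. It is polynomially better than the
existing estimate, whose exponent for Pareto spacings is shown to be
$2(\alpha-1)/\alpha$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a sensor is carried along a path, takes noisy readings of a
spatial field, and stores only their values and their order.
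Kumar~\cite{kumar} showed that a bandlimited field can be recovered from such
a record. If the sampling locations form a renewal process of rate $n$, and
the $i$-th of the $M$ readings is treated as though it were taken at $i/M$,
then the mean-squared error is $O(1/n)$. The spacing distribution may be
unknown, but no spacing may exceed a constant multiple of $1/n$.

This restriction matters for a sensor with no clock and no positioning
device. If such a sensor stops recording for a while, nothing in its record
flags the outage, and the result is one long spacing. Remarks~2 and~3
of~\cite{kumar} treat the restriction as an analytical convenience and leave
its removal open. A finite variance is in fact enough
(Remark~\ref{rem:variance}). The subject of this work is the case of infinite
variance, where a few long gaps cause most of the location error.

A long gap does leave a trace, since the readings jump across it. The
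question is how much of the lost accuracy can be regained from these traces
when the field itself is unknown. Let the field have $b\geq2$ harmonics and
let the spacings have tail index $\alpha\in(1,2)$. Put $q=4b-1$ and
\begin{align}
\gamma_0=\frac{2(\alpha-1)}{\alpha},\qquad
\gamma_1=\frac{3\alpha-2}{\alpha+2},\qquad
\gamma_2=\frac{2+2(\alpha-1)q}{2+\alpha q},\qquad
\gamma=\min\{\gamma_1,\gamma_2\}. \label{eq:exponents}
\end{align}
Then $\gamma_0<\gamma<1$, and $\gamma=\gamma_1$ exactly when
$\alpha\ge 2-4/q$. Squared error is measured at a fixed confidence level, and
$b$ and the noise level are fixed as $n$ grows. The results are the
following.
\begin{enumerate}
\item No estimate has worst-case squared error $o(n^{-\gamma})$, even if the
spacings are known to be Pareto and the noise is known to be Gaussian
(Theorem~\ref{thm:lower}). So the $O(1/n)$ law does not extend to any moment
condition of order less than two.
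\item An estimate that knows $n$ and the parameters of the model, but neither
the spacing distribution nor the noise distribution, has squared error
$O(n^{-\gamma})$ (Theorem~\ref{thm:upper}). The two bounds match up to
constants.
\item The exponent $\gamma_2$ comes from fields that are very flat where the
sensor starts. If $|g'(0)|+|g''(0)|$ is bounded away from zero, the optimal
exponent is $\gamma_1$ for every $b\geq2$ (Corollary~\ref{cor:main}).
\item With Pareto spacings, the estimate of~\cite{kumar} has squared error of
exact order $n^{-\gamma_0}$ for every non-constant field
(Proposition~\ref{prop:fourier}). As $\alpha\downarrow1$, this exponent tends
to $0$, while $\gamma_1\to1/3$ and $\gamma\to2/(4b+1)$.
\end{enumerate}

The intuition for $\gamma_1$ is as follows. Over $L$ readings, the sensor
drifts from its nominal position by about $L^{1/\alpha}/n$. The average of
these readings reveals a displacement of about $L^{-1/2}$. The two lengths
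agree when $L=n^{2\alpha/(\alpha+2)}$. Larger gaps can be seen. Smaller ones
cannot, and over $n/L$ blocks they add up to a variance of
$n/L^2=n^{-\gamma_1}$.

\textit{Prior art:} The closest work is~\cite{kumar}, whose model is used
here with a weaker condition on the spacings. The same $O(1/n)$ error is
known for ordered uniformly distributed locations~\cite{kumarU}. Salgia and
Kumar extended the model to time-varying fields~\cite{salgiaT} and to
autoregressive spacings~\cite{salgiaA}, with bounded spacings in both cases.
In the simulations of~\cite{salgiaA} they observed that the error does not
decrease as $1/n$ for a generalized Pareto distribution. That observation
concerns one estimate, and it comes with no rate. Pai~\cite{pai} used renewal
sampling to learn the distribution of a random field. Deterministic problems
with unknown locations were studied by Marziliano and
Vetterli~\cite{marziliano} and by Browning~\cite{browning}. To our knowledge,
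neither a lower bound nor a rate-optimal estimate was available for
heavy-tailed spacings.

Several tools are borrowed. When a stable process is observed directly, its
drift can be estimated faster than by the sample mean; see, for
example,~\cite{brouste}. Here the process is seen only through an unknown
field and noise. Averaging over blocks before taking differences is the
pre-averaging method of Jacod et al.~\cite{preavg}. Empirical characteristic
functions were used to handle jumps by Jacod and Todorov~\cite{jacodT}. The
fact that suitable symmetric noise leaves the phase of a characteristic
function unchanged was exploited by Delaigle and Hall~\cite{delaigle}. The
lower bound uses Le~Cam's two-point method~\cite{tsybakov} and a sequential
Hellinger bound of the type in~\cite{kabanov}.

\textit{Notation:} The norms on ${\cal L}^2[0,1]$ and ${\cal L}^\infty[0,1]$
are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $|f|_r:=\max_{0\le x\le
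r}|f(x)|$. Total variation distance is $\TV$, and $j=\sqrt{-1}$. The relation
$x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means $x\lesssim y\lesssim x$.
Unless stated otherwise, constants depend only on the parameters
$b,\alpha,\lambda,\sigma$ defined below. Terms $o(1)$ refer to $n\to\infty$
and are uniform over the admissible fields and distributions.

\textit{Organization:} Section~\ref{sec:model} gives the models. The lower
bound is in Section~\ref{sec:lower}, and the matching estimate is in
Section~\ref{sec:upper}. Section~\ref{sec:compare} analyzes the estimate
of~\cite{kumar}, and Section~\ref{sec:conclusions} concludes. The longer
calculations are in the appendices.

\section{Field model, distortion, sampling process, and measurement-noise
model}
\label{sec:model}

\subsection{Field model}

Let $V_m$ be the space of real trigonometric polynomials with period $1$ and
degree at most $m$. The field $g(x)=\sum_{|k|\le b}a[k]\exp(j2\pi kx)$
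belongs to
\[
\cG:=\{g\in V_b:\|g\|_\infty\le1\}.
\]
By Bernstein's inequality, $\|g'\|_\infty\le2\pi b$. For a fixed
$c_0\in(0,1]$, the subclass of fields with $|g'(0)|+|g''(0)|\ge c_0$ is
denoted by $\cG(c_0)$.

\subsection{Distortion criterion}

Fix $\epsilon\in(0,1/2)$. For a class ${\cal H}\subseteq\cG$, the minimax
distortion $D_n({\cal H},\epsilon)$ is the infimum of all $t$ for which some
estimate $\widehat G$ satisfies
\begin{align}
\pP\left[\|\widehat G-g\|_2^2>t\right]\le\epsilon \label{eq:distortion}
\end{align}
for every $g\in{\cal H}$ and all admissible spacing and noise distributions.
The estimate may depend on $n,b,\alpha,\lambda,\sigma$, and $\epsilon$. A
lower bound for this criterion implies one for the expected distortion used
in~\cite{kumar}. Remark~\ref{rem:mean} explains why a confidence level is
used here.

\subsection{Renewal process based sampling model}

The spacings $X_1,X_2,\ldots$ are positive and i.i.d., with
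\begin{align}
\eE(X)=\frac1n\quad\mbox{and}\quad
\pP[nX>t]\le(\lambda/t)^\alpha\ \mbox{ for all }t>0, \label{eq:tail}
\end{align}
where $1<\alpha<2$ and $\lambda\ge1$. The locations are $S_i=X_1+\cdots+X_i$,
with $S_0=0$, and the number of samples is $M=\max\{i:S_i\le1\}$. The term
\textit{Pareto spacings} refers to the admissible distribution
\[
\pP[nX>t]=(t_0/t)^\alpha,\qquad t\ge t_0:=1-1/\alpha .
\]

Condition~\eqref{eq:tail} implies that, for $N\geq1$,
\begin{align}
\eE\max_{i\le N}|S_i-i/n|\lesssim N^{1/\alpha}/n. \label{eq:maximal}
\end{align}
To see this, split each $nX_i$ at the level $t=N^{1/\alpha}$ and center both
parts. The lower part has second moment $O(t^{2-\alpha})$, and is handled by
Doob's inequality. The upper part has mean $O(t^{1-\alpha})$, and is handled
by the triangle inequality.

\subsection{Measurement-noise model}

The data are $M$ and the ordered readings $Y_i=g(S_i)+W_i$, $1\le i\le M$.
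The $W_i$ are i.i.d.\ and independent of the spacings. They have mean zero
and variance at most $\sigma^2$, where $\sigma>0$. In the analysis, $Y_i$ is
defined for all $i$ by the same formula.

\section{A lower bound for every field estimate}
\label{sec:lower}

Two fields are hard to tell apart if one is a slight warp of the other,
because the warp can be imitated by changing the lengths of the long gaps.
This leads to the following theorem.

\begin{theorem}
\label{thm:lower}
Let $b\ge2$, $1<\alpha<2$, and $0<\epsilon<1/2$. Let the spacings be Pareto
and the noise be ${\cal N}(0,\sigma^2)$. There is a
$c=c(b,\alpha,\sigma,\epsilon)>0$ such that, for all large $n$ and every
estimate $\widehat G$, some $g\in\cG$ satisfies
\[
\pP\left[\|\widehat G-g\|_2^2>c\,n^{-\gamma}\right]>\epsilon .
\]
If $\gamma$ is replaced by $\gamma_1$, then $g$ can be taken in $\cG(1)$.
\end{theorem}

The imitation is made precise by the next lemma, which is proved in
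Appendix~\ref{ap:warp}.

\begin{lemma}
\label{lem:warp}
Let the spacings and noise be as in Theorem~\ref{thm:lower}. Fix $R\ge1$ and
a sequence $\delta=\delta_n$ with $n\delta\to\infty$ and
$\ell:=n^{\alpha-1}\delta^\alpha\to0$. Suppose that $g_0,g_1\in\cG$ satisfy
$g_1(x)=g_0(x+e(x))$, where $e$ is continuously differentiable with period
$1$, $e(0)=\theta$, and $\|e'\|_\infty\le\eta\le1/2$. Put
\[
\Gamma=\frac{\theta^2+\eta^2\ell}{\delta^2}+n\eta^2\ell^2
+n\ell\max_{|x|\le R\ell}|g_1(x)-g_0(x)|^2 .
\]
Then the laws of the data under $g_0$ and $g_1$ are at total variation
distance at most $C(1/R+R\sqrt\Gamma)+o(1)$, where $C$ does not depend on $R$.
\end{lemma}

\noindent\textit{Proof of Theorem~\ref{thm:lower}:} Two pairs of fields will
be used. In both, $s>0$ is a small constant.

\textit{A warped cosine.} Let $g_0(x)=\cos2\pi x$ and
$g_1(x)=\cos2\pi x+t\sin^22\pi x$, with $t>0$ small. With $z=\cos2\pi x$,
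\[
1-g_1=(1-z)(1-t-tz)\quad\mbox{and}\quad 1+g_1=(1+z)(1+t-tz).
\]
Hence $|g_1|\le1$, and both fields lie in $\cG(1)$. Define $\psi$ by
$\psi(0)=0$ and
\[
\psi'(x)=\frac{1-2tz}{\sqrt{(1-t-tz)(1+t-tz)}} .
\]
Differentiation shows that $2\pi\psi=\arccos g_1$ on $[0,1/2]$, so
$\psi(1/2)=1/2$. Since $\psi'$ is even and periodic, $e(x)=\psi(x)-x$ is odd
and periodic, and $g_1=g_0\circ\psi$ everywhere. Thus
Lemma~\ref{lem:warp} applies with $\theta=0$ and $\eta\lesssim t$. Choose
\[
\delta=n^{-\alpha/(\alpha+2)},\qquad
\ell=n^{-(2-\alpha)/(\alpha+2)},\qquad
t=s\delta/\sqrt\ell=s\,n^{-\gamma_1/2}.
\]
Since $n\ell\delta^2=1$, this gives $\Gamma\lesssim s^2(1+R^4\ell^3)$, while
$\|g_1-g_0\|_2^2\asymp s^2n^{-\gamma_1}$.

\textit{A shifted flat field.} Let $g_0(x)=\sin^{2b}\pi x$ and
$g_1(x)=g_0(x+\theta)$, so that $\eta=0$. Choose $\delta=n^{-\gamma_2/2}$ and
$\theta=s\delta$. Then $n\delta\to\infty$ and $\ell\to0$, because
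$\gamma_0<\gamma_2<2$. Also $\delta=o(\ell)$ and $n\ell^q\delta^2=1$. For
$|x|\le R\ell$, the two fields differ by $O(\theta(R\ell)^{2b-1})$. Therefore
$\Gamma\lesssim s^2R^{4b-2}$, while $\|g_1-g_0\|_2^2\asymp s^2n^{-\gamma_2}$.

For either pair, take $R$ large and then $s$ small, so that the total
variation distance is below $1-2\epsilon$ for large $n$. No function is
within $\|g_1-g_0\|_2/3$ of both fields. So the two probabilities of a larger
error add up to more than $2\epsilon$, and one of them exceeds $\epsilon$.
\endpf

\begin{remark}
Remark~3 of~\cite{kumar} suggests that $\eE(M+1)\asymp n$ and
$\eE(1/M)=O(1/n)$ should be enough for $O(1/n)$ distortion. A condition on
the spacings is needed as well. For Pareto spacings, $M\le n/t_0$. Truncation
at $1$ and Chebyshev's inequality give $\pP[M<k]\lesssim kn^{-\alpha}$ for
$k\le n/2$. Hence $\eE(M+1)\asymp n$ and $\eE[1/\max(M,1)]\lesssim
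1/n+n^{-\alpha}\log n\lesssim1/n$, and yet Theorem~\ref{thm:lower} applies.
\end{remark}

\begin{remark}
\label{rem:mean}
Expected distortion can be dominated by rare runs in which almost nothing is
observed. In the setup of Theorem~\ref{thm:lower}, let $r=n^{-1/(4b+1)}$. The
event $\{M\le nr/2,\ S_M\le r\}$ has probability at least
\[
\sum_{i\le nr/2}\pP[S_i\le r]\,\pP[X>1]\gtrsim rn^{1-\alpha}.
\]
On this event, the noiseless readings of the two fields $\pm\sin^{2b}\pi x$
are at squared distance $O(nr^{4b+1})=O(1)$, even if the locations are
revealed. So every estimate has worst-case expected distortion at least
$c\,n^{-(\alpha-1)-1/(4b+1)}$. For large $b$ this exceeds even
$n^{-\gamma_0}$. The upper bound of the next section therefore cannot hold in
expectation in general.
\end{remark}

\section{Field estimation from samples obtained on an unknown heavy-tailed
renewal process}
\label{sec:upper}

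On an interval where a candidate field $h$ is monotone, block averages of the
readings can be converted into locations by inverting $h$. If $h$ is correct,
the sensor appears to move at the same typical speed everywhere. The estimate
will be any candidate that passes this check. Speed is measured by the phase
of an empirical characteristic function, which limits the influence of long
gaps and requires no knowledge of the two distributions. The check is
repeated on a few shorter intervals $[0,r]$, in order to tie the candidate to
the known starting point $x=0$.

\subsection{Scales, windows, and blocks}

The following facts are proved in Appendix~\ref{ap:local}. They hold
uniformly for $0<r\le1/2$ and $f\in V_m$, where $m\in\{b,2b\}$:
\begin{gather}
|f|_r\asymp\max_{0\le i\le2m}|f^{(i)}(0)|r^i,\qquad
|f'|_r\asymp\max_{0\le i<2m}|f^{(i+1)}(0)|r^i, \label{eq:taylor}\\
|f|_{2r}\lesssim|f|_r,\qquad |f'|_r\lesssim|f|_r/r, \label{eq:bern}\\
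|f|_r\le C(b,c)\max_{0\le i\le2m}|f(z_i)|\quad
\mbox{if $z_0,\ldots,z_{2m}\in[0,r]$ are at least $cr$ apart.}
\label{eq:points}
\end{gather}

A \textit{scale} is a number $r\in\{1/2,1/4,\ldots\}$. The \textit{windows}
at scale $r$ are obtained by cutting $[0,r]$ into $N_0$ equal closed
intervals. By~\eqref{eq:bern}, $N_0=N_0(b)$ can be fixed so that every
$h\in V_b$ has a window on which $|h'|\ge\frac34|h'|_r$. A window is
\textit{steep} for $h$ if $|h'|\ge\frac12|h'|_r$ on it. Each window is cut
into $8b+3$ equal pieces, of length $c_1r$. The $4b+1$ even-numbered pieces
are its \textit{cells}.

For a block length $L$, put
\[
\ell=\frac Ln,\qquad\delta=\frac{L^{1/\alpha}}n,\qquad
\bar Y_k=\frac1L\sum_{l=1}^LY_{kL+l},\qquad
h_L(x)=\frac1L\sum_{l=1}^Lh\Big(x+\frac ln\Big).
\]
For a cell $\cJ$, let ${\cal K}(\cJ)$ be the set of integers $k$ with
$[k\ell,(k+2)\ell]\subseteq\cJ$, and let $\avg$ denote the average over this
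set. Using~\eqref{eq:bern}, fix $K_0=K_0(b)\ge4$ so large that $r/\ell\ge
K_0/4$ implies
\begin{align}
\#{\cal K}(\cJ)\asymp r/\ell\quad\mbox{and}\quad
|f_L-f|_r\le\tfrac14|f|_r\ \mbox{ for all }f\in V_b. \label{eq:smooth}
\end{align}
In that case $\frac14|h'|_r\le|h_L'|\le\frac54|h'|_r$ on a steep window $I$.
For non-constant $h$, let $\hat x_k(h)$ be the unique solution in $I$ of
$h_L(x)=\bar Y_k$, if there is one, and let
\[
Z_k(h)=\hat x_{k+1}(h)-\hat x_k(h)-\ell .
\]

Let $Q\ge1$ be a constant that will depend on $\epsilon$, and let
$\kappa=\kappa(b)>0$ be the constant fixed in Appendix~\ref{ap:compare}. The
candidate $h$ passes the \textit{speed check} on $I$, with block length $L$
and phase $\beta$, if the following hold for every cell $\cJ$ of $I$:
\begin{align}
&\hat x_k(h),\hat x_{k+1}(h)\mbox{ exist and are at distance less than }
c_1r/4\mbox{ from }\cJ,\mbox{ for all }k\in{\cal K}(\cJ);\label{eq:t1}\\
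&\avg|Z_k(h)|<\kappa Q\delta;\label{eq:t2}\\
&\left|\avg\sin\left(\frac{Z_k(h)}{Q\delta}-\beta\right)\right|
<Q\sqrt{\ell/r}.\label{eq:t3}
\end{align}
Here $r$ is the scale of the window $I$.

The block length that balances noise against drift, and the corresponding
number of blocks, are
\[
L_h(r)=\left(n/|h'|_r\right)^{2\alpha/(\alpha+2)},\qquad K_h(r)=nr/L_h(r),
\]
with $K_h=0$ for constant $h$. For $h\in\cG$, Bernstein's inequality gives
$L_h(r)\gtrsim n^{2/3}$. So $K_h(r)\ge1$ implies $r\ge n^{-1/2}$ when $n$ is
large. By~\eqref{eq:bern}, there is a constant $C_1$ with
\begin{align}
2K_h(r/2)\le K_h(r)\le C_1K_h(r/2). \label{eq:doubling}
\end{align}

A scale $r$ is a \textit{corner} of a non-constant $h$ if $r=1/2$, or if at
least two of the numbers $|h^{(i+1)}(0)|r^i$, $0\le i<2b$, are at least
$4^{-b}$ times the largest of them. A given pair of indices qualifies for at
most $4b+1$ scales. So the number of corners is bounded in terms of $b$.

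Finally, a coarse comparison with the nominal locations $i/n$ will use
\[
\Delta_r(h)=\frac1{nr}\max_{k\le nr}
\left|\sum_{i=1}^k\big(Y_i-h(i/n)\big)\right|,\qquad
\rho_r=\frac{(nr)^{1/\alpha}}n,\qquad
\nu_r(h)=|h'|_r\,\rho_r+(nr)^{-1/2}.
\]
The two parts of $\nu_r(h)$ are related by
\begin{align}
|h'|_r\,\rho_r=K_h(r)^{(\alpha+2)/(2\alpha)}\,(nr)^{-1/2}. \label{eq:balance}
\end{align}

\subsection{The estimate and its distortion}

Suppose that $M\ge\lfloor n/2\rfloor$. A candidate $h\in\cG$ is
\textit{accepted} if it meets three requirements.
\begin{enumerate}
\item $\Delta_r(h)<(\log n)^2\nu_r(h)$ at every scale $r\ge n^{-1/2}$.
\item $\Delta_r(h)<Q\nu_r(h)$ at $r=1/2$, and at every scale with
$K_0/2\le K_h(r)\le2C_1K_0$.
\item Let $r$ be any corner with $K_h(r)\ge K_0/2$, and let $L$ be any power
of two in $[L_h(r)/2,2L_h(r)]$. Then there is a single
$\beta\in[-\kappa,\kappa]$ with which $h$ passes the speed check, with block
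length $L$, on all its steep windows at scale $r$ and at scale $1/2$.
\end{enumerate}
The estimate $\widehat G$ is any accepted candidate. It is zero if there is
none, or if $M<\lfloor n/2\rfloor$.\footnote{There are finitely many checks.
The conditions that call for a check are closed in $h$, and the inequalities
to be passed are strict. So the accepted set is relatively open in $\cG$. A
measurable choice is the first accepted member of a fixed dense sequence.}

\begin{theorem}
\label{thm:upper}
Let $b\ge1$, $1<\alpha<2$, and $0<\epsilon<1/2$. There are constants $Q$ and
$C$, depending only on $b,\alpha,\lambda,\sigma,\epsilon$, such that for all
large $n$,
\[
\pP\left[\|\widehat G-g\|_\infty^2>Cn^{-\gamma}\right]\le\epsilon
\]
for every $g\in\cG$ and all admissible spacing and noise distributions. For
$g\in\cG(c_0)$, the same estimate satisfies this bound with $\gamma_1$ in
place of $\gamma$, and with $C$ depending also on $c_0$.
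\end{theorem}

Two lemmas are needed. The first is probabilistic and is proved in
Appendix~\ref{ap:accept}. The second is deterministic and is proved in
Appendix~\ref{ap:compare}.

\begin{lemma}
\label{lem:accept}
For every large enough fixed $Q$, with probability at least $1-C/Q-o(1)$, the
number of samples is at least $\lfloor n/2\rfloor$ and the true field is
accepted.
\end{lemma}

\begin{lemma}
\label{lem:compare}
Let $I$ be a window at scale $r$ which is steep for the non-constant fields
$g$ and $h$. Suppose that both pass the speed check on $I$, with phases
$\beta_g,\beta_h\in[-\kappa,\kappa]$ and a common block length $L$, where
$L\gtrsim n^{2/3}$ and $r/\ell\ge K_0/4$. Let $f=g-h$ and
$\omega=|f|_r/|g'|_r$, and suppose that $\omega=o(r)$. Then, with
$d=(\beta_h-\beta_g)Q\delta/\ell$,
\[
\max_I\left|\left(f_L/g_L'\right)'-d\right|
\lesssim\frac{Q^2\delta}{\sqrt{\ell r}}+o(1)\frac{\omega}{r}.
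\]
\end{lemma}

\noindent\textit{Proof of Theorem~\ref{thm:upper}:} Fix $Q$ so that the
probability in Lemma~\ref{lem:accept} exceeds $1-\epsilon$ for large $n$. In
this proof, constants may depend on $Q$. It is enough to bound $f=g-h$
whenever $g$ and $h$ are both accepted. Write $A_r=|g'|_r$.

\textit{Step 1: coarse closeness.} By~\eqref{eq:bern}, there is a subinterval
of $[0,r]$ of length $\gtrsim r$ on which $f$ has one sign and
$|f|\ge|f|_r/2$. Summing $f(i/n)$ over this subinterval gives
\begin{align}
|f|_r\lesssim\Delta_r(g)+\Delta_r(h)\qquad\mbox{for }r\ge n^{-1/2}.
\label{eq:coarse}
\end{align}
For such $r$, the ratio $\rho_r/r$ is at most $n^{-(\alpha-1)/(2\alpha)}$.
Also $\nu_r(h)\le\nu_r(g)+C(\rho_r/r)|f|_r$. When Item~1 or Item~2 is
inserted in~\eqref{eq:coarse}, this last term can therefore be absorbed on
the left.

If $K_g(1/2)<K_0$, then Item~2 and~\eqref{eq:balance} give
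$\|f\|_\infty\lesssim|f|_{1/2}\lesssim n^{-1/2}$, which suffices. Otherwise
let $r_0$ be the smallest scale with $K_g(r_0)\ge K_0$. For scales
$r\ge r_0$, define
\[
\omega_r=|f|_r/A_r,\qquad \eta_r=\rho_r\,K_g(r)^{1/2-1/\alpha}.
\]
Item~1 and~\eqref{eq:balance} give $\omega_r\lesssim\rho_r(\log n)^2=o(r)$.
Consequently
\begin{align}
|f'|_r=o(A_r)\quad\mbox{and}\quad
\frac{L_h(r)}{L_g(r)}=\frac{K_g(r)}{K_h(r)}=1+o(1)\qquad\mbox{for }r\ge r_0.
\label{eq:close}
\end{align}
By~\eqref{eq:doubling}, $K_g(r_0)\le C_1K_0$. So Item~2 applies to both
fields at $r_0$, and it yields
\begin{align}
\omega_{r_0}\lesssim\rho_{r_0}\asymp\eta_{r_0}. \label{eq:start}
\end{align}

\textit{Step 2: at a common corner, $h$ is nearly a shift of $g$.} Let
$r\ge r_0$ be a corner of both fields. Take a power of two $L$ within a
factor $\sqrt2$ of $L_g(r)$. Take a window $I$ at scale $r$ on which
$|g'|\ge\frac34A_r$, and a window $I^*$ at scale $1/2$ on which
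$|g'|\ge\frac34A_{1/2}$. By~\eqref{eq:close}, Item~3 applies to both fields
with this $L$ and these windows. So Lemma~\ref{lem:compare} holds on $I$ and
on $I^*$ with the \textit{same} number $d$.

Put $B^*=\max_{I^*}|(f_L/g_L')'-d|$. By integration, there is a number $c^*$
such that
\[
|f_L(x)-c^*g_L'(x)-d\,x\,g_L'(x)|\lesssim A_{1/2}B^*\qquad\mbox{on }I^*.
\]
The map $u\mapsto\min_{w\in V_b}\max_{I^*}|xu(x)-w(x)|$ is a norm on $V_b$.
Indeed, if $xu(x)=w(x)$ on $I^*$, then this holds on the whole line by
analyticity, and the boundedness of $w$ forces $u=0$. There are only $N_0$
choices of $I^*$, so these norms are uniformly equivalent to
$\|\cdot\|_\infty$. Taking $u=d\,g_L'$ gives
\[
|d|\lesssim B^*\lesssim\delta/\sqrt\ell+o(1)\,\omega_{1/2}.
\]

Insert this bound in Lemma~\ref{lem:compare} on $I$, and integrate over $I$.
Since $\delta\sqrt{r/\ell}\asymp\eta_r$, there is a number $\theta_r$ with
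$|f_L-\theta_rg_L'|\lesssim A_r[\eta_r+o(1)(\omega_r+\omega_{1/2})]$ on $I$.
By~\eqref{eq:points}, this extends to $[0,r]$. Since
$f_L-\theta_rg_L'=(f-\theta_rg')_L$, it follows from~\eqref{eq:smooth} that
\begin{align}
|f-\theta_rg'|_r/A_r\lesssim\eta_r+o(1)(\omega_r+\omega_{1/2}).
\label{eq:shift}
\end{align}

\textit{Step 3: passing from corner to corner.} Let $i(r)$ be the smallest
index that maximizes $|g^{(i+1)}(0)|r^i$ over $0\le i<2b$. It is
nondecreasing in $r$. Let $r_1<\cdots<r_p$ be the scales $r>r_0$ for which
$i(r)\ne i(r/2)$ or $r=1/2$. Then $p\le2b$ and $r_p=1/2$, with $p=0$ if
$r_0=1/2$.

Fix $1\le t\le p$ and let $i=i(r_{t-1})=i(r_t/2)$. At scale $r_t$, the term
with index $i$ is at least $2^{1-2b}$ times the largest term.
By~\eqref{eq:taylor} and~\eqref{eq:close}, $r_t$ is therefore a corner of
both $g$ and $h$. Moreover, $|g^{(i+1)}(0)|r^i\asymp A_r$ both at $r=r_{t-1}$
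and at $r=r_t$. Apply~\eqref{eq:taylor} to $f$ at the first of these scales,
and to $f-\theta_{r_t}g'$ at the second. This gives
\[
\left|\frac{f^{(i)}(0)}{g^{(i+1)}(0)}\right|\lesssim\omega_{r_{t-1}},\qquad
\left|\frac{f^{(i)}(0)}{g^{(i+1)}(0)}-\theta_{r_t}\right|
\lesssim\frac{|f-\theta_{r_t}g'|_{r_t}}{A_{r_t}} .
\]
Since $\omega_r\le|\theta_r|+|f-\theta_rg'|_r/A_r$, inequality
\eqref{eq:shift} yields
\[
\omega_{r_t}\lesssim\omega_{r_{t-1}}+\eta_{r_t}
+o(1)(\omega_{r_t}+\omega_{1/2}).
\]
Start from~\eqref{eq:start}, iterate at most $2b$ times, and absorb the
$o(1)$ terms. The result is
\begin{align}
\|f\|_\infty\lesssim A_{1/2}\,\omega_{1/2}
\lesssim A_{1/2}\max_{r\ge r_0}\eta_r. \label{eq:instance}
\end{align}

\textit{Step 4: the exponents.} By~\eqref{eq:taylor}, $A_r\gtrsim
A_{1/2}\,r^{(q-1)/2}$. Therefore
\[
K_g(r)\gtrsim A_{1/2}^{2\alpha/(\alpha+2)}K^*(r),\qquad
K^*(r):=\left(n^{2-\alpha}r^{2+\alpha q}\right)^{1/(\alpha+2)}.
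\]
Also $K_g(r)\ge1$ for $r\geq r_0$, and $A_{1/2}\le2\pi b$. Hence
\[
A_{1/2}\,\eta_r\lesssim\rho_r\min\left\{A_{1/2},\
A_{1/2}^{2\alpha/(\alpha+2)}K^*(r)^{1/2-1/\alpha}\right\}
\lesssim\rho_r\min\left\{1,\ K^*(r)^{1/2-1/\alpha}\right\}.
\]
The right side increases until $r=n^{-(2-\alpha)/(2+\alpha q)}$, where
$K^*(r)=1$ and its value is $n^{-\gamma_2/2}$. After that it is a multiple of
a power of $r$, and its value at $r=1$ is $n^{-\gamma_1/2}$. Its maximum over
$(0,1]$ is thus $n^{-\gamma/2}$. With~\eqref{eq:instance}, this proves the
first claim.

If $g\in\cG(c_0)$, then~\eqref{eq:taylor} gives $A_r\gtrsim c_0A_{1/2}\,r$.
The same calculation then holds with $3$ in place of $q$. In that case the
smaller exponent is $\gamma_1$, because $\alpha>2-4/3$. \endpf

Theorems~\ref{thm:lower} and~\ref{thm:upper} together determine the minimax
distortion.

\begin{corollary}
\label{cor:main}
For fixed $b\ge2$, $1<\alpha<2$, $\lambda\ge1$, $\sigma>0$,
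$0<\epsilon<1/2$, and $0<c_0\le1$,
\[
D_n(\cG,\epsilon)=\Theta(n^{-\gamma})\quad\mbox{and}\quad
D_n(\cG(c_0),\epsilon)=\Theta(n^{-\gamma_1}).
\]
\end{corollary}

\begin{remark}
At the transition $\alpha=2-4/q$, and for the field $\sin^{2b}\pi x$, the
quantity $\eta_r$ has the same order on about $\log n$ scales. Passing
through all these scales would cost a logarithmic factor. Step~3 avoids it by
using only the corners, whose number does not grow with $n$.
\end{remark}

\section{Comparison with the equi-spaced Fourier estimate}
\label{sec:compare}

The estimate of~\cite{kumar} is the field $\widehat G_0$ with coefficients
\[
\widehat A[k]=\frac1M\sum_{i=1}^MY_i\exp(-j2\pi ki/M),\qquad|k|\le b.
\]
It is taken to be zero if $M=0$.

\begin{proposition}
\label{prop:fourier}
Let the spacings be Pareto with $1<\alpha<2$, and let $g\in\cG$ be fixed and
non-constant. Then $n^{\gamma_0}\|\widehat G_0-g\|_2^2$ converges in
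distribution to a random variable that is almost surely positive and finite.
\end{proposition}

\pf By the stable functional limit theorem~\cite{skorokhod}, the process
$n^{1-1/\alpha}(S_{\lfloor nt\rfloor}-\lfloor nt\rfloor/n)$, $0\le t\le2$,
converges in the Skorokhod topology to a nondegenerate $\alpha$-stable L\'evy
process $\Lambda$. Also $M/n\to1$ in probability, and $\Lambda$ is almost
surely continuous at $1$. Since $S_M\le1<S_{M+1}$, it follows that
$n^{1-1/\alpha}(1-M/n)$ converges jointly to $\Lambda(1)$. Note that
\begin{align}
S_i-i/M=(S_i-i/n)-(i/M)(1-M/n). \label{eq:bridge}
\end{align}
For $M>2b$, the $M$-point Riemann sum for $a[k]$ is exact. The noise in
$\widehat A[k]$ has order $n^{-1/2}=o(n^{1/\alpha-1})$ in probability. A
Taylor expansion of $g(S_i)$ about $i/M$ now gives, jointly in $k$,
\[
n^{1-1/\alpha}\big(\widehat A[k]-a[k]\big)\ \Rightarrow\
\int_0^1g'(t)\big(\Lambda(t)-t\Lambda(1)\big)\exp(-j2\pi kt)\,\mbox{d}t .
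\]
For $k=0$, the limit equals $-\int_0^1(g-a[0])\,\mbox{d}\Lambda$. This is a
nondegenerate stable variable, so it is almost surely nonzero. Parseval's
relation completes the proof. \endpf

Some values of the exponents are listed in Table~\ref{tab:exponents}.

\begin{table}[!htb]
\centering
\caption{\label{tab:exponents}Exponents of $1/n$ in the squared error}
\begin{tabular}{c|cccc}
Tail index & Estimate of~\cite{kumar} & Optimal on $\cG$, $b=3$ &
Optimal on $\cG$, $b=2$ & Optimal on $\cG(c_0)$\\ \hline
$\alpha=3/2$ & $2/3$ & $26/37$ & $5/7$ & $5/7$\\
$\alpha=6/5$ & $1/3$ & $8/19$ & $6/13$ & $1/2$\\
$\alpha\downarrow1$ & $0$ & $2/13$ & $2/9$ & $1/3$
\end{tabular}
\end{table}

\begin{remark}
\label{rem:variance}
If the tail condition is replaced by $\eE[(nX)^2]\le\lambda^2$, then
$\widehat G_0$ has expected distortion $O(1/n)$. Indeed, $n/2\le M<2n$
outside an event of probability $O(1/n)$, on which the conditional expected
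distortion is bounded. When $n/2\le M<2n$, the noise contributes $O(1/n)$,
and~\eqref{eq:bridge} gives $|S_i-i/M|\le2\max_{l\le2n}|S_l-l/n|+1/n$. Doob's
inequality bounds the mean square of this maximum by $O(1/n)$. So two is the
smallest moment order that guarantees the $O(1/n)$ law.
\end{remark}

\section{Concluding remarks}
\label{sec:conclusions}

The $O(1/n)$ law for location-unaware sampling holds whenever the normalized
spacings have bounded variance. For tail index $1<\alpha<2$ and a fixed
number $b\ge2$ of harmonics, the minimax squared error at fixed confidence
was shown to be of order $n^{-\gamma}$. Part of the accuracy lost to long
gaps is regained by using the field to locate the sensor. Below
$\alpha=2-4/(4b-1)$, the hardest task is to find how far the sensor moved
before it left a flat part of the field.

Several questions remain. Can the rate be attained without knowing $\alpha$?
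The estimate here is defined by a search over $2b+1$ coefficients; is there a
fast algorithm with the same rate? What are the exact rates for $b=1$, for
tail index $\alpha=2$, and for expected distortion?

\appendices

\section{Hiding a warp in the long spacings}
\label{ap:warp}

Lemma~\ref{lem:warp} is proved here. For two laws with densities $p_0$ and
$p_1$, write $H^2=1-\int\sqrt{p_0p_1}$.

\textit{A sequential bound.} Let $P_0,P_1$ be two laws of a finite sequence.
Let $H_k^2$ be the value of $H^2$ for their $k$-th conditional laws, which is
a function of the past. Then, for $t\ge0$,
\begin{align}
\TV(P_0,P_1)\le\sqrt{2t}+P_1\Big[\sum\nolimits_kH_k^2>t\Big].
\label{eq:sequential}
\end{align}
To see this, assume $t<1$. Let $P'$ use the conditional law of $P_1$ at step
$k$ if $H_1^2+\cdots+H_k^2\le t$, and that of $P_0$ otherwise. The last term
of~\eqref{eq:sequential} bounds $\TV(P',P_1)$. The conditional values of
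$H^2$ between $P'$ and $P_0$ add up to at most $t$ on every path. Backward
induction, using $(1-x)(1-y)\ge1-x-y$, gives $H^2(P',P_0)\le t$. Hence
$\TV(P',P_0)\le\sqrt{2t}$.

\textit{Marked spacings.} Mark each spacing $X$ independently with
probability $(1-\delta/X)_+^2$. A spacing is then marked with overall
probability $p\asymp(n\delta)^{-\alpha}=1/(n\ell)$. The spacings split into
i.i.d.\ cycles. Cycle $k$ consists of $N_k\ge0$ unmarked spacings, of total
length $T_k$, followed by a marked spacing $J_k$. Let ${\cal U}$ be the list
of all $N_k$ and all unmarked spacings. The $J_k$ are i.i.d.\ and independent
of ${\cal U}$. The variable $J_k/\delta$ has density $\varphi^2$, where
\[
\varphi(z)=c\,(z-1)\,z^{-(\alpha+3)/2}\ \mbox{ for }z\ge1,\qquad
\varphi(z)=0\ \mbox{ for }z<1 .
\]
The function $\varphi$ is Lipschitz, and
$\int(1+z^2)\varphi'(z)^2\,\mbox{d}z<\infty$.

If $w$ is continuously differentiable and $|w'|\le\eta\le1/2$, then
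\begin{align}
H^2\big(J_k,\ J_k+w(J_k)\big)\lesssim w(0)^2/\delta^2+\eta^2.
\label{eq:onejump}
\end{align}
To prove this, rescale so that $\delta=1$, and put $\Psi_s(z)=z+sw(z)$ for
$0\le s\le1$. After a change of variable, $\sqrt{2H^2}$ is the
${\cal L}^2({\mathbb R})$ distance between the functions
$\varphi(\Psi_s)\sqrt{\Psi_s'}$ at $s=0$ and $s=1$. Their derivative in $s$ is
\[
\varphi'(\Psi_s)\,w\sqrt{\Psi_s'}+\varphi(\Psi_s)\,w'/\big(2\sqrt{\Psi_s'}\big).
\]
Here $\Psi_s'\ge1/2$ and $|w|\le2|w(0)|+2\eta|\Psi_s|$. The substitution
$y=\Psi_s(z)$ bounds the norm of this derivative by $C(|w(0)|+\eta)$, which
gives~\eqref{eq:onejump}.

\textit{A likely event.} Let $B_0=0$ and $B_k=B_{k-1}+T_k+J_k$. Put
$u=R\ell$, and let $\tau$ be the first $k$ with $B_{k-1}+T_k\ge1-u$. Let
${\cal E}$ be the event that
\[
T_1\le u,\qquad B_\tau\le1,\qquad
\sum_{k\le\tau}(\delta^2+T_k^2)\le R\ell,\qquad
\sum_{k\le\tau}N_kT_k^2\le Rn\ell^2 .
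\]
It will be shown that $\pP[{\cal E}^c]\le C/R+o(1)$.

A spacing of length $x$ is unmarked with probability at most
$\min(1,2\delta/x)$. So an unmarked spacing has mean $O(1/n)$ and second
moment $O(n^{-\alpha}\delta^{2-\alpha})=O(p\delta^2)$. Thus
$\eE[T_k^2|N_k]\lesssim N_k^2/n^2+N_kp\delta^2$. Since $N_k$ is geometric and
$\delta/\ell=(n\delta)^{1-\alpha}\to0$,
\[
\eE[T_k^2]\lesssim\ell^2,\qquad\eE[N_kT_k^2]\lesssim n\ell^3 .
\]
Every spacing is at least $t_0/n$. So $\tau-1$ is at most the number of marks
among the first $\lceil n/t_0\rceil$ spacings, and $\eE(\tau)\lesssim1/\ell$.
Also $\tau$ is a stopping time for the cycles. Wald's identity and Markov's
inequality now handle every condition in ${\cal E}$ except $B_\tau\le1$.

Let $S^*$ be the first location that is at least $1-u$. Earlier locations are
at least $t_0/n$ apart, so
\[
\pP[S^*>1-u/2]\le\sum_{i\ge0}\pP[X>u/2+it_0/n]\lesssim(nu)^{1-\alpha}=o(1).
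\]
The point $B_\tau$ is the end of the first marked spacing after $S^*$. By
Wald's identity, $\eE[B_\tau-S^*]=1/(np)\asymp\ell$. Hence
$\pP[B_\tau>1]\le C/R+o(1)$.

\textit{Side information.} Define $e_k=e(B_k)$ for $1\le k<\tau$, and $e_k=0$
for all other $k\ge0$. In addition to the data, reveal ${\cal U}$ and the
sequence
\[
\widetilde B_k=B_k\ \mbox{ if the field is }g_0,\qquad
\widetilde B_k=B_k+e_k\ \mbox{ if the field is }g_1 .
\]
This can only increase the total variation distance. It is enough to reveal
the first $\lceil n/t_0\rceil+1$ cycles. The map $x\mapsto x+e(x)$ is a
bijection, and whether $k<\tau$ is decided by ${\cal U}$ and
$B_0,\ldots,B_{k-1}$. So, under either hypothesis, the locations can be
decoded recursively from the side information. From now on $B_k$, $e_k$,
$\tau$, and ${\cal E}$ refer to the decoding under $g_1$.

The law of ${\cal U}$ is the same under both hypotheses. Given ${\cal U}$ and
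the past, $\widetilde B_k-\widetilde B_{k-1}-T_k$ is distributed as $J_k$
under $g_0$. Under $g_1$ it is distributed as $J_k+w_k(J_k)$, where
\[
w_k(y)=e(B_{k-1}+T_k+y)\,{\bf 1}\{k<\tau\}-e_{k-1}.
\]
Here $|w_k'|\le\eta$, and $w_k=0$ for $k>\tau$. For $1<k<\tau$, one has
$|w_k(0)|\le\eta T_k$. On ${\cal E}$, one has $0\le1-B_{\tau-1}\le u+T_\tau$.
Since $e(0)=e(1)=\theta$, it follows that $|w_k(0)|\le|\theta|+\eta(u+T_k)$
for $k\in\{1,\tau\}$. By~\eqref{eq:onejump}, on ${\cal E}$,
\[
\sum_kH_k^2\lesssim\frac1{\delta^2}\Big(\theta^2+\eta^2u^2
+\eta^2\sum_{k\le\tau}(\delta^2+T_k^2)\Big)\lesssim R^2\Gamma .
\]
By~\eqref{eq:sequential}, the two versions of the side information can be
coupled so that they agree and lie in ${\cal E}$, except with probability
$C(1/R+R\sqrt\Gamma)+o(1)$.

\textit{The readings.} Suppose that they do agree and lie in ${\cal E}$. A
sample located at $y\in[B_{k-1},B_{k-1}+T_k]$ under $g_1$ is located at
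$y+e_{k-1}$ under $g_0$. Both sequences of locations are increasing, and they
coincide from $B_\tau\le1$ onward. Hence $M$ is the same under the two
hypotheses.

For $2\le k\le\tau$, the noiseless readings differ by
\[
|g_0(y+e(y))-g_0(y+e(B_{k-1}))|\le2\pi b\,\eta T_k,
\]
and at most $N_k$ of these differences are nonzero. All other samples lie in
$[0,u]\cup[1-u,1]$ and have the same location under both hypotheses. There
are $O(nu)$ of them. So the two vectors of noiseless readings are at squared
distance $O(R\Gamma)$. With Gaussian noise, the conditional laws of the
readings are at total variation distance $O(\sqrt{R\Gamma})$. This proves the
lemma.

\section{Trigonometric polynomials on short intervals}
\label{ap:local}

If $f\in V_m$, then $y(t)=f(rt)$ solves the differential equation
\[
\partial\prod_{k=1}^m\left(\partial^2+4\pi^2k^2r^2\right)y=0 .
\]
Consider this equation for all $r\in[0,1/2]$. Its solutions and their
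derivatives on $[0,2]$ depend continuously on $r$ and linearly on the initial
vector $(y^{(i)}(0))_{0\le i\le2m}$. A nonzero solution has at most $2m$
zeros in $[0,1]$. For $r>0$ this is the usual bound for a trigonometric
polynomial within one period. For $r=0$ the solutions are the algebraic
polynomials of degree at most $2m$.

It follows that $\max_{[0,1]}|y|$, $\max_{[0,2]}|y|$, and the maximum of
$|y|$ over $2m+1$ points of $[0,1]$ that are at least $c$ apart, are all
norms of the initial vector. Also $\max_{[0,1]}|y'|$ is a seminorm. They vary
continuously with $r$ and the points, which range over a compact set. So the
norms are uniformly equivalent to $\max_i|y^{(i)}(0)|$, and they uniformly
dominate the seminorm. This proves~\eqref{eq:bern}, \eqref{eq:points}, and
the first part of~\eqref{eq:taylor}. For the second part, apply the same
argument to $f'(rt)$, which solves the equation without the first factor
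$\partial$.

\section{Acceptance of the true field}
\label{ap:accept}

Lemma~\ref{lem:accept} is proved here. Let $c\in(0,1)$ be a small constant.
By~\eqref{eq:maximal} and a union bound, with probability $1-o(1)$,
\begin{align}
\max_{i\le nr}|S_i-i/n|\le cr\qquad\mbox{at every scale }r\ge n^{-1/2}.
\label{eq:near}
\end{align}
This event implies $M\ge\lfloor n/2\rfloor$. On it,
\[
\Delta_r(g)\le|g'|_{2r}\max_{i\le nr}|S_i-i/n|
+\frac1{nr}\max_{k\le nr}\Big|\sum_{i\le k}W_i\Big| .
\]
The right side has mean $O(\nu_r(g))$. Item~1 involves $O(\log n)$ scales,
and Item~2 involves $O(1)$ scales by~\eqref{eq:doubling}. By Markov's
inequality, both items hold with probability at least $1-C/Q-o(1)$.

Item~3 involves $O(1)$ combinations of a block length, a steep window $I$,
and a cell $\cJ$. Fix one of them. Let $r$ be the scale of $I$, and let
$A=|g'|_r$. Since $L_g$ is nonincreasing, $L\ge L_g(r)/2$ whether $r$ is the
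corner or $1/2$. Therefore
\begin{align}
L^{-1/2}/A\lesssim\delta,\qquad\delta/\ell=L^{1/\alpha-1}=o(1),\qquad
r/\ell\ge K_0/4. \label{eq:sizes}
\end{align}

\textit{Expansion of the located blocks.} Define $\bar W_k$ in the same way
as $\bar Y_k$. For $k\in{\cal K}(\cJ)$, write $s=S_{kL}$ and
$\xi_l=S_{kL+l}-s-l/n$. For $t\in\{0,1\}$, let $\bar\xi_t$ be the average of
$\xi_l$ over $tL<l\le(t+1)L$. Put
\[
U_k=\max_{l\le2L}|\xi_l|+\big(|\bar W_k|+|\bar W_{k+1}|\big)/A .
\]
By~\eqref{eq:maximal} and~\eqref{eq:sizes}, $\eE(U_k)\lesssim\delta$. The
largest value of $\bar W_k^2/A^2$ over the blocks involved has mean
$O((r/\ell)\delta^2)=o(r^2)$. So, with probability $1-o(1)$,
\eqref{eq:near} holds and $U_k\le3cr$ for every $k\in{\cal K}(\cJ)$. Call
this event $\Omega$.

On $\Omega$, the points $s$ and $s+\ell$ are within $cr$ of $\cJ$, and
$|g'(s)|\ge A/2$. Since $|g''|_{2r}\lesssim A/r$, Taylor's theorem gives
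\[
\bar Y_{k+t}=g_L(s+t\ell)+g'(s)\bar\xi_t+\bar W_{k+t}
+O\big(AU_k(\ell+U_k)/r\big).
\]
Recall that $|g_L'|\ge A/4$ on $I$. If $c$ is small enough, it follows that
$\hat x_{k+t}(g)$ exists, that it is within $O(U_k)$ of $s+t\ell$, and that
\eqref{eq:t1} holds. Between these two points,
$g_L'=g'(s)+O(A(\ell+U_k)/r)$. Hence, on $\Omega$,
\begin{align}
|Z_k(g)|\lesssim U_k,\qquad
|Z_k(g)-\zeta_k|\lesssim\frac{U_k(\ell+U_k)}r,\qquad
\zeta_k:=\bar\xi_1-\bar\xi_0+\frac{\bar W_{k+1}-\bar W_k}{g'(s)} .
\label{eq:zeta}
\end{align}
The variable $\zeta_k$ is also defined outside $\Omega$, with its last term
omitted if $g'(s)=0$. By the first bound and Markov's inequality, the
probability that $\Omega$ holds and~\eqref{eq:t2} fails is $O(1/Q)$.

\textit{The common phase.} Let
$\chi=\eE\exp\big(j(\bar\xi_1-\bar\xi_0)/(Q\delta)\big)$ and
$\beta=\arg\chi$. This phase depends on $L$, but not on $k$, the cell, the
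window, or the scale. Since $|\chi-1|\lesssim1/Q$, it lies in
$[-\kappa,\kappa]$ when $Q$ is large.

Let ${\cal F}_k$ be generated by $(X_i,W_i)_{i\le kL}$, and let $\phi$ be the
characteristic function of $\bar W_0$. The variables $\bar\xi_1-\bar\xi_0$,
$\bar W_k$, and $\bar W_{k+1}$ are independent of each other and of
${\cal F}_k$. So
\[
\eE\left[\exp\Big(\frac{j\zeta_k}{Q\delta}\Big)\,\Big|\,{\cal F}_k\right]
=\chi\,\left|\phi\Big(\frac1{Q\delta g'(s)}\Big)\right|^2,
\]
where the last factor is $1$ if $g'(s)=0$. This factor is real. Therefore
$\sin(\zeta_k/(Q\delta)-\beta)$ has conditional mean exactly zero given
${\cal F}_k$. It is also ${\cal F}_{k+2}$-measurable, so terms whose indices
differ by two or more are orthogonal. Their average over ${\cal K}(\cJ)$ thus
has second moment at most $3/\#{\cal K}(\cJ)\lesssim\ell/r$.

On $\Omega$, by~\eqref{eq:zeta}, replacing $\zeta_k$ with $Z_k(g)$ changes
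the sine by at most
\[
\min\left\{2,\ \frac{CU_k(\ell+U_k)}{r\delta}\right\}
\lesssim\frac{U_k\ell}{r\delta}+\frac{U_k}{\sqrt{r\delta}},
\]
where $\min(1,x^2)\le x$ was used. The right side has mean
$O(\ell/r+\sqrt{\delta/r})=O(\sqrt{\ell/r})$. By Markov's inequality, the
probability that $\Omega$ holds and~\eqref{eq:t3} fails is $O(1/Q)$. A union
bound over the $O(1)$ combinations proves the lemma.

\section{Two fields that pass the same speed check}
\label{ap:compare}

Lemma~\ref{lem:compare} is proved here. Write $A=|g'|_r$, $G=g_L$, $F=f_L$,
and $v=(F/G')'$. By~\eqref{eq:bern} and~\eqref{eq:smooth}, for $i=0,1,2$,
\[
|G^{(i+1)}|_r\lesssim A/r^i,\qquad|F^{(i)}|_r\lesssim A\omega/r^i .
\]
On $I$, both $|G'|$ and $|h_L'|$ are of order $A$, and
$|v|\lesssim\omega/r$.

\textit{The change of coordinates.} Let $I'$ be $I$ with a length $c_1r/2$
removed at each end. Since $\omega=o(r)$, the equation $h_L(x+e(x))=G(x)$
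defines a smooth function $e$ on $I'$, with $x+e(x)\in I$ and
$|e|\lesssim\omega$. Since $h_L=G-F$, expanding this equation gives
$e=F/G'+O(\omega^2/r)$. Differentiating the same equation gives
\begin{align}
e'(x)=\frac{G'(x)-h_L'(x+e)}{h_L'(x+e)}
=\frac{F'-G''e+O(A\omega^2/r^2)}{G'+O(A\omega/r)}
=v(x)+O(\omega^2/r^2). \label{eq:eprime}
\end{align}

\textit{One cell.} Fix a cell $\cJ$. For the blocks in~\eqref{eq:t1}, the
points $\hat x_k(g)$ lie in $I'$, and $\hat x_k(h)=\hat x_k(g)+e(\hat
x_k(g))$. By the mean-value theorem,
\[
Z_k(h)-Z_k(g)=e'(y_k)\big(\ell+Z_k(g)\big)
\]
for some $y_k$ within $c_1r/4$ of $\cJ$. Let $\vartheta_k^g$ and
$\vartheta_k^h$ be the arguments of the sine in~\eqref{eq:t3} for $g$ and
$h$. Then
\[
\vartheta_k^h-\vartheta_k^g=\frac{\ell}{Q\delta}
\left(e'(y_k)-d+e'(y_k)\frac{Z_k(g)}\ell\right).
\]
Also $\sin\vartheta_k^h-\sin\vartheta_k^g=w_k(\vartheta_k^h-\vartheta_k^g)$,
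where $|w_k|\le1$ and $|1-w_k|\le|\vartheta_k^g|+|\vartheta_k^h|$.
By~\eqref{eq:t2}, $\avg|1-w_k|\le4\kappa$ and
$\avg|Z_k(g)|/\ell\le\kappa Q\delta/\ell=o(1)$. Subtract the two averages
in~\eqref{eq:t3} and use~\eqref{eq:eprime}. This gives
\[
\left|\avg w_k\big(v(y_k)-d\big)\right|\le
E:=\frac{2Q^2\delta}{\sqrt{\ell r}}+o(1)\frac\omega r .
\]
Let $B=\max_I|v-d|$. By the intermediate value theorem, $\avg v(y_k)$ equals
$v(z_\cJ)$ for some $z_\cJ$ within $c_1r/4$ of $\cJ$. Therefore
\begin{align}
|v(z_\cJ)-d|\le4\kappa B+E. \label{eq:cell}
\end{align}

\textit{All cells.} The $4b+1$ points $z_\cJ$ are at least $c_1r/2$ apart.
The function
\[
(G')^2(v-d)=F'G'-FG''-d\,(G')^2
\]
belongs to $V_{2b}$, and $A/4\le|G'|\le5A/4$ on $I$. So~\eqref{eq:points}
gives $B\le C_2\max_\cJ|v(z_\cJ)-d|$, where $C_2$ depends only on $b$. Fix
$\kappa=1/(8C_2)$. Then~\eqref{eq:cell} gives $B\le B/2+C_2E$, that is,
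$B\le2C_2E$. This proves the lemma.

\end{document}
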